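\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathcal P}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf Sharp local stability thresholds for multi-scale transportation networks with logit route choice and distributed tolls: the cost of cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how slowly drivers must revise their routes for a tolled transportation network to be locally stable, and whether cycles change the answer. The model has one origin and one destination, and couples link dynamics with logit path preferences updated at rate $\eta$. The answer involves two maxima of sums along paths, a gain $\gamma$ and a lag $L$. On every acyclic network the equilibrium is locally exponentially stable if $\gamma\le1$ or $\eta L<\arccos(-1/\gamma)/\sqrt{\gamma^2-1}$. This threshold does not depend on the size of the network and is exact in the worst case: beyond it, dynamic marginal cost tolls destabilize a network that is stable at all rates under constant ones. With cycles, no size-independent threshold in $\gamma$ and $\eta L$ exists. If paths have at most $\ell$ links, local stability holds when $\gamma\ell\min\{\eta L,\sqrt2\}\le1$. Ring roads with sufficiently noisy route choice show that this condition is optimal up to an absolute constant for every $\ell\ge25$.
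\end{abstract}

\section{INTRODUCTION}

Marginal cost tolls align selfish route choices with the social optimum \cite{Beckmann}, and natural revision dynamics lead there when traffic is assumed to equilibrate instantly \cite{Sandholm}. On real roads, a change of routing takes time to reach the links whose prices prompted it. The multi-scale model of Como, Savla, Acemoglu, Dahleh and Frazzoli \cite{CSADF} captures this effect on acyclic networks. Maggistro and Como \cite{MC}, \cite{CM} added decentralized flow-dependent tolls and allowed the network to contain cycles. Their theorem fixes a network and states that the flows approach a neighbourhood of the equilibrium, which shrinks as the update rate $\eta$ of the path preferences tends to zero. It gives no scale for $\eta$, and it reads the same with and without cycles.

In this paper we ask how much separation of time scales is needed, and how much of it is due to cycles. We answer both questions for local stability under logit route choice. Let the \emph{lag} $L$ be the largest sum of link relaxation times along a path, and the \emph{gain} $\gamma$ the largest sum of cost sensitivities along a path, in units of the logit noise. On every acyclic network the equilibrium is stable if
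\[
\gamma\le1\qquad\text{or}\qquad \eta L<\frac{\arccos(-1/\gamma)}{\sqrt{\gamma^2-1}},
\]
and this curve cannot be improved. Thus no amount of branching and merging is worse than two long parallel roads. Cycles multiply the worst-case effective gain by the number $\ell$ of links in a longest path, up to an absolute constant. In particular, when the noise is large enough, a ring road can be unstable with $\gamma$ and $\eta L$ both arbitrarily small.

Under marginal cost tolls the result takes a simpler form, because the perceived cost of a link is then equal to its relaxation time. On an acyclic network with small noise $1/\beta$, the worst-case threshold becomes $\eta\beta S\Lambda=\pi/2$. Here $\Lambda$ is the perceived cost of a trip at the social optimum, and $S$ measures its sensitivity to the flows.

Stability without separation of time scales has been studied in related models. Garjani et al.\ \cite{Garjani} give a sufficient gain condition for parallel single-cell roads with logit updates, and leave general topologies open. Bianchin and Pasqualetti \cite{BP} find oscillations under replicator dynamics. Oscillations caused by delayed information are analysed in \cite{Toso} and observed numerically in \cite{CM}; our unstable networks have no information delay. The curve above is the one found by Hayes \cite{Hayes} for a scalar delay equation, and Bernard and Crauste \cite{BC} proved that it is also the worst case among scalar equations with distributed delay of given mean.

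The closest results for general networks are the gain--delay conditions of Internet congestion control \cite{Vinnicombe}, \cite{KV}. There, a route is fixed at the source and has one round-trip time, which reduces the loop matrix to a diagonal matrix times a Hermitian one. Here the turning fractions change at all junctions at once, so that reduction is not available. We replace it with an estimate across directed cuts (Lemma \ref{lem:sweep}). We also use two known ideas: the Markov property of logit path choice \cite{Akamatsu} and the path method for Poincar\'e inequalities \cite{DS}.

Section \ref{sec:model} recalls the model. Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. Section \ref{sec:perf} compares dynamic and constant tolls, and Section \ref{sec:concl} concludes.

\subsection{Notation}
The transpose of a matrix $A$ is $A'$; on a scalar function the prime denotes the derivative. A bar denotes complex conjugation, $\mathrm i$ is the imaginary unit, and $\mathrm e=\exp(1)$. Complex powers and logarithms are principal. We write $e\in p$ if link $e$ lies on path $p$.

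\section{MODEL DESCRIPTION}\label{sec:model}

\subsection{Network characteristics}
The model is that of \cite{MC} with logit response. Let $\mathcal G=(\mathcal V,\E)$ be a finite directed multi-graph, in which link $e$ has tail $\theta_e$ and head $\kappa_e$. Let $\PP$ be the set of paths from an origin $o$ to a destination $d$ that repeat no node, and $A$ the link-path incidence matrix. Every node and link lies on a path of $\PP$. In particular, no link enters $o$ or leaves $d$.

The density $x_e$ and outflow $f_e$ of a link satisfy $f_e=\mu_e(x_e)$. The function $\mu_e:\mathbb R_+\to\mathbb R_+$ is continuously differentiable, strictly increasing and strictly concave, with $\mu_e(0)=0$. The demand is one. We assume $C_e:=\sup\mu_e>1$, so that every path preference is feasible. The delay is $T_e(f_e)=\mu_e^{-1}(f_e)/f_e$, extended by continuity at zero. The \emph{social optimum} $f^*$ is the unit $o$-$d$ flow minimizing the strictly convex function $\mathcal L(f)=\sum_ef_eT_e(f_e)$.

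Each link charges a toll $w_e(f_e)\ge0$. We assume that the perceived cost $c_e=T_e+w_e$ is continuously differentiable and non-decreasing on $[0,C_e)$. When the $\mu_e$ are of class $C^2$, this covers the \emph{dynamic marginal cost tolls} $w_e(f_e)=f_eT_e'(f_e)$ and the \emph{constant marginal cost tolls} $w_e^*=f_e^*T_e'(f_e^*)$.

\subsection{Path choice and traffic dynamics}
The path preference $z$ is a positive probability vector on $\PP$. It determines the turning fractions
\begin{equation}\label{eq:G}
G_e(z)=\frac{(Az)_e}{\sum_{j:\theta_j=\theta_e}(Az)_j}.
\end{equation}
For $\beta>0$, the logit response $F(f)$ is the probability vector with $F_p(f)$ proportional to $\exp(-\beta\sum_{e\in p}c_e(f_e))$. With update rate $\eta>0$, the closed loop is
\begin{equation}\label{eq:sys}
\dot z=\eta\,(F(f)-z),\qquad
\dot x_e=G_e(z)\Big(\mathbf 1_{\{\theta_e=o\}}+\sum_{j:\kappa_j=\theta_e}f_j\Big)-f_e .
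\end{equation}
This system has a unique equilibrium, which does not depend on $\eta$. Indeed, $d$ is reachable from every node, so $\dot x=0$ forces $f=Az$. The equation $z=F(Az)$ then characterizes the minimizer on the simplex of the strictly convex function
\begin{equation}\label{eq:pot}
\sum_e\int_0^{(Az)_e}c_e(y)\,dy+\beta^{-1}\sum_pz_p\log z_p .
\end{equation}
From now on $z$, $x$ and $f$ denote equilibrium values.

\section{MAIN RESULTS}\label{sec:main}

\begin{Definition}(Stability).
The equilibrium is \emph{stable} if all eigenvalues of the linearization of \eqref{eq:sys} have negative real part; it is then locally exponentially stable. It is \emph{unstable} if some eigenvalue has positive real part.
\end{Definition}

\begin{Definition}(Lag, gain and depth).
The relaxation time and the sensitivity of link $e$ are
\[
\tau_e=1/\mu_e'(x_e)>0,\qquad a_e=\beta f_ec_e'(f_e)\ge0 .
\]
The lag, gain and depth of the network are
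\begin{equation}\label{eq:par}
L=\max_{p\in\PP}\sum_{e\in p}\tau_e,\qquad
\gamma=\max_{p\in\PP}\sum_{e\in p}a_e,\qquad
\ell=\max_{p\in\PP}\sum_{e\in p}1 .
\end{equation}
\end{Definition}

Put $\Theta(\gamma)=+\infty$ for $\gamma\le1$, and
\[
\Theta(\gamma)=\frac{\arccos(-1/\gamma)}{\sqrt{\gamma^2-1}}\qquad\text{for }\gamma>1 .
\]
With $\vartheta=\arccos(-1/\gamma)$ one has $\gamma\Theta(\gamma)=\vartheta/\sin\vartheta$, which decreases to $\pi/2$ as $\gamma\to\infty$.

\begin{Theorem}\label{th:acyclic}(Acyclic networks).
\begin{itemize}
\item[(i)] If $\mathcal G$ is acyclic and $\eta L<\Theta(\gamma)$, the equilibrium is stable. In particular, this holds if $\gamma\le1$ or $\eta\gamma L\le\pi/2$.
\item[(ii)] Let $\beta,\eta,\gamma_1,L_1>0$ satisfy $\eta L_1>\Theta(\gamma_1)$. There is an acyclic network with dynamic marginal cost tolls, gain $\gamma_1$ and lag $L_1$, whose equilibrium is the social optimum and is unstable. With constant marginal cost tolls, the same network has the same equilibrium and is stable at every update rate.
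\end{itemize}
\end{Theorem}

\begin{Theorem}\label{th:cyclic}(Networks with cycles).
\begin{itemize}
\item[(i)] On every network, the equilibrium is stable if
\[
\gamma\,\ell\,\min\{\eta L,\sqrt2\}\le1 .
\]
\item[(ii)] Let $\eta,\gamma_1,L_1>0$ and an integer $\ell_1\ge25$ satisfy
\[
\gamma_1\,\ell_1\,\min\{\eta L_1,\sqrt2\}\ge5000,
\]
and let $0<\beta\le1/L_1$. There is a network with dynamic marginal cost tolls, $\gamma\le\gamma_1$, $L\le L_1$ and $\ell\le\ell_1$, whose equilibrium is unstable.
\end{itemize}
\end{Theorem}

Taking $\ell_1$ large shows that no positive upper bounds on $\gamma$ and $\eta L$ guarantee stability on all networks with cycles.

\begin{Remark}
The network in Theorem \ref{th:cyclic}(ii) is a one-way ring with two-way access roads. No path in $\PP$ contains a loop, but rule \eqref{eq:G} ignores where a vehicle came from. A vehicle that leaves the ring therefore performs a random walk on the access road and usually returns. A density wave survives many laps, and a weak reaction of the drivers is enough to amplify it.
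\end{Remark}

We now turn to the small-noise regime, in which dynamic marginal cost tolls bring the equilibrium close to $f^*$. For these tolls $c_e=(\mu_e^{-1})'$, so
\begin{equation}\label{eq:price}
\tau_e=c_e(f_e).
\end{equation}
The lag can thus be read from the perceived costs. Moreover, only the cheapest paths matter in the limit. Let
\[
\Lambda=\min_{p\in\PP}\sum_{e\in p}c_e(f_e^*),\qquad
S=\max_{p\in\PP^*}\sum_{e\in p}f_e^*c_e'(f_e^*),
\]
where $\PP^*$ is the set of paths attaining $\Lambda$.

\begin{Theorem}\label{th:social}(Social optimum).
Consider dynamic marginal cost tolls, and let $\chi>0$.
\begin{itemize}
\item[(i)] If $\mathcal G$ is acyclic and $\chi S\Lambda<\pi/2$, there is $\beta_0$ such that the equilibrium is stable for all $\beta\ge\beta_0$ and $0<\eta\le\chi/\beta$.
\item[(ii)] For all $S,\Lambda>0$ with $\chi S\Lambda>\pi/2$, some acyclic network with these values is unstable for $\eta=\chi/\beta$ and all large $\beta$.
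\end{itemize}
\end{Theorem}

\section{PROOFS}\label{sec:proofs}

\subsection{Linearization}
For $v\ne d$ let $\lambda_v=\sum_{e:\theta_e=v}f_e$. We extend every $u\in\mathbb C^\E$ to the nodes by averaging over incoming links:
\begin{equation}\label{eq:avg}
u_v=\lambda_v^{-1}\sum_{j:\kappa_j=v}f_ju_j\quad(v\ne o,d),\qquad u_o=u_d=0 .
\end{equation}
For non-negative weights $b$, put $\langle u,u'\rangle_b=\sum_ef_eb_e\bar u_eu'_e$ and $\|u\|_b^2=\langle u,u\rangle_b$, where $u,u'\in\mathbb C^\E$. We omit $b$ when all weights equal one.

Consider perturbations $z_p\phi_p\exp(st)$ of the preferences, with $\sum_pz_p\phi_p=0$, and $f_er_e\exp(st)$ of the flows. The densities are then perturbed by $\tau_ef_er_e\exp(st)$. Define
\[
\psi_e=f_e^{-1}\sum_pA_{ep}z_p\phi_p,\qquad g_e=\psi_e-\psi_{\theta_e}.
\]
The vector $(f_e\psi_e)_e$ is conserved at every node. Hence $g_e$ is the relative perturbation of $G_e$, and
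\begin{equation}\label{eq:mean}
\sum_{e:\theta_e=v}f_eg_e=0\quad(v\ne d),\qquad\text{so that}\qquad\langle g,\psi\rangle=\|g\|^2 .
\end{equation}
Differentiating \eqref{eq:sys} gives the eigenvalue equations
\begin{align}
(1+s/\eta)\,\phi_p&=-\sum_{e\in p}a_er_e+\sum_{e\in\E}f_ea_er_e,\label{eq:lin1}\\
(1+s\tau_e)\,r_e&=r_{\theta_e}+g_e.\label{eq:lin2}
\end{align}
For $s\ne-\eta$, equation \eqref{eq:lin1} itself implies $\sum_pz_p\phi_p=0$. Thus a number $s$ with $\re s\ge0$ is an eigenvalue exactly when \eqref{eq:lin1}--\eqref{eq:lin2} has a nonzero solution $(\phi,r)$. In terms of $\rho=r-\psi$, equation \eqref{eq:lin2} reads
\begin{equation}\label{eq:rho}
(1+s\tau_e)\rho_e-\rho_{\theta_e}=-s\tau_e\psi_e .
\end{equation}

\subsection{Proof of Theorem \ref{th:cyclic}(i)}
This subsection uses only that $z$ is a positive probability vector, $f=Az$, and $\tau_e,a_e\ge0$. Put
\[
\mathcal D(u)=\re\sum_ef_e\bar u_e(u_e-u_{\theta_e}),\qquad
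M(u)=\Big(\sum_pz_p\max_{e\in p}|u_e|^2\Big)^{1/2}.
\]

\begin{Lemma}\label{lem:poincare}
For every $u\in\mathbb C^\E$,
\[
\mathcal D(u)=\tfrac12\sum_ef_e\big(|u_e-u_{\theta_e}|^2+|u_e-u_{\kappa_e}|^2\big),
\qquad M(u)^2\le\ell\,\mathcal D(u).
\]
\end{Lemma}

\begin{proof}
We have $2\re\bar u_e(u_e-u_{\theta_e})=|u_e-u_{\theta_e}|^2+|u_e|^2-|u_{\theta_e}|^2$. By \eqref{eq:avg} and conservation of $f$,
\[
\sum_ef_e\big(|u_e|^2-|u_{\theta_e}|^2\big)
=\|u\|^2-\sum_{v\ne o,d}\lambda_v|u_v|^2
=\sum_ef_e|u_e-u_{\kappa_e}|^2 .
\]
This proves the identity. Along a path $p$, list the values of $u$ alternately on nodes and links. The list starts and ends at zero and has at most $2\ell$ increments, whose moduli sum to at least $2\max_{e\in p}|u_e|$. By Cauchy--Schwarz,
\[
4\max_{e\in p}|u_e|^2\le2\ell\sum_{e\in p}\big(|u_e-u_{\theta_e}|^2+|u_e-u_{\kappa_e}|^2\big).
\]
Averaging with weights $z_p$ gives the inequality.
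\end{proof}

The next lemma contains Theorem \ref{th:cyclic}(i).

\begin{Lemma}\label{lem:general}
Let $(\phi,r)\ne0$ solve \eqref{eq:lin1}--\eqref{eq:lin2} with $\re s\ge0$. Then $\phi\ne0$. After normalizing so that $\sum_pz_p|\phi_p|^2=1$, one has
\begin{equation}\label{eq:key}
\langle\psi,r\rangle_a=-(1+s/\eta).
\end{equation}
Moreover, $s\ne0$ and $\gamma\ell\min\{\eta L,\sqrt2\}>1$.
\end{Lemma}

\begin{proof}
Multiply \eqref{eq:lin2} by $f_e\bar r_e$, sum over $e$ and take real parts. Since $\re s\ge0$,
\begin{equation}\label{eq:energy}
\mathcal D(r)\le\re\langle r,g\rangle .
\end{equation}
If $\phi=0$, then $g=0$ and Lemma \ref{lem:poincare} gives $r=0$. So $\phi\ne0$. Multiplying \eqref{eq:lin1} by $z_p\bar\phi_p$ and summing gives \eqref{eq:key}.

For $b\ge0$ and every $u$, Cauchy--Schwarz gives
\begin{equation}\label{eq:pathCS}
|\langle\psi,u\rangle_b|=\Big|\sum_pz_p\bar\phi_p\sum_{e\in p}b_eu_e\Big|
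\le M(u)\max_p\sum_{e\in p}b_e .
\end{equation}
Multiplying \eqref{eq:rho} by $f_e\bar\rho_e$ and summing therefore yields $\mathcal D(\rho)\le|s|LM(\rho)$. By Lemma \ref{lem:poincare}, $M(\rho)\le\ell L|s|$. Now \eqref{eq:key} and \eqref{eq:pathCS} give
\[
|s|/\eta<\big|1+s/\eta+\|\psi\|_a^2\big|=|\langle\psi,\rho\rangle_a|\le\gamma\ell L|s| .
\]
Hence $s\ne0$ and $\gamma\ell\eta L>1$.

Finally, \eqref{eq:mean} and Jensen's inequality give $\|g\|^2\le\|\psi\|^2\le\sum_{e,p}A_{ep}z_p|\phi_p|^2\le\ell$. By \eqref{eq:mean} we may replace $r_e$ with $r_e-r_{\theta_e}$ on the right of \eqref{eq:energy}, which gives $\mathcal D(r)\le\sqrt{2\ell\mathcal D(r)}$. Thus $\mathcal D(r)\le2\ell$ and $M(r)\le\sqrt2\,\ell$. By \eqref{eq:key} and \eqref{eq:pathCS}, $1<|1+s/\eta|\le\sqrt2\,\gamma\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{th:acyclic}(i)}
The first step improves the bound $\|g\|^2\le\ell$.

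\begin{Lemma}\label{lem:markov}
If $\mathcal G$ is acyclic and $\sum_pz_p\phi_p=0$, then $\|g\|^2\le\sum_pz_p|\phi_p|^2$.
\end{Lemma}

\begin{proof}
Let $W_v$ be the sum of $\exp(-\beta\sum_{e\in p}c_e(f_e))$ over all $v$-$d$ paths $p$, with $W_d=1$. Then
\[
z_p=\prod_{e\in p}\exp(-\beta c_e(f_e))\,W_{\kappa_e}/W_{\theta_e}.
\]
By acyclicity, these factors sum to one over the links leaving any node other than $d$. So $z$ is the law of a Markov chain, whose transition probabilities must be $f_e/\lambda_{\theta_e}$. By \eqref{eq:mean}, $N_p=\sum_{e\in p}g_e$ is a sum of martingale differences for this chain, and hence $\sum_pz_p|N_p|^2=\|g\|^2$. Also $\sum_pz_p\bar N_p\phi_p=\langle g,\psi\rangle=\|g\|^2$. Cauchy--Schwarz concludes the proof.
\end{proof}

The second step bounds the distance between the dynamic and static responses to $g$ by that of a single delay. We state it for subnetworks, as this is needed for Theorem \ref{th:social}.

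\begin{Lemma}\label{lem:sweep}
Let $\mathcal G$ be acyclic and let $\E_0$ be a nonempty union of $o$-$d$ paths. Define $L_0$ and $\gamma_0$ as in \eqref{eq:par}, using all $o$-$d$ paths contained in $\E_0$. Let $g$ satisfy the first identity in \eqref{eq:mean} and $\|g\|\le1$. For $\re s\ge0$ define $r^s$ recursively by
\[
r_e^s=\frac{r^s_{\theta_e}+g_e}{1+s\tau_e}\quad(e\in\E_0),\qquad r_e^s=0\quad(e\notin\E_0).
\]
Then $f_e|r_e^s|^2\le1$ for every $e$, and $K=\langle r^0,r^s\rangle_a$ satisfies
\begin{equation}\label{eq:K}
|K|\le\gamma_0,\qquad |K|-\re K\le\gamma_0(1-\cos\sigma),\qquad\text{where }\sigma=\min\{|s|L_0,\pi\}.
\end{equation}
\end{Lemma}

\begin{proof}
Call a set $U$ of nodes of the subnetwork \emph{closed} if $o\in U$, $d\notin U$, and no link of $\E_0$ enters $U$ from outside. Let $\partial U$ be the set of links of $\E_0$ leaving $U$. We first show that every closed $U$ satisfies
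\begin{equation}\label{eq:cut}
\sum_{e\in\partial U}f_e|r_e^s|^2\le1,\qquad
\sum_{e\in\partial U}f_e|r_e^s-r_e^0|^2\le2(1-\cos\sigma).
\end{equation}

\emph{Step 1: a moving cut.} Let $t_v$ be the largest $\tau$-length of an $o$-$v$ path in $\E_0$. Then $t_d=L_0$, and $t_{\kappa_e}\ge t_{\theta_e}+\tau_e$ on $\E_0$. A link $e\in\E_0$ with tail in $U$ becomes \emph{active} at time $t_{\theta_e}$. It ceases to be active at time $t_{\kappa_e}$ if $\kappa_e\in U$, and otherwise stays active. On the active links put
\[
\xi_e(t)=(r^s_{\theta_e}+g_e)(1+s\tau_e)^{-\min\{1,(t-t_{\theta_e})/\tau_e\}},\qquad
\zeta_e(t)=r_e^0 ,
\]
and set both to zero elsewhere. We have $\xi(0)=\zeta(0)$. At time $L_0$ the active set is $\partial U$, and $\xi=r^s$ on it.

At time $t_v$, for $v\in U$, the links of $\E_0$ entering $v$ are replaced by those leaving $v$. The entering links have by then reached the values $r^s_j$. By \eqref{eq:mean} and Jensen's inequality,
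\begin{align*}
\sum_{e:\theta_e=v}f_e|r_v^s+g_e|^2
&=\lambda_v|r^s_v|^2+\sum_{e:\theta_e=v}f_e|g_e|^2
\le\sum_{j:\kappa_j=v}f_j|r_j^s|^2+\sum_{e:\theta_e=v}f_e|g_e|^2,\\
\sum_{e:\theta_e=v}f_e|r_v^s-r_v^0|^2
&\le\sum_{j:\kappa_j=v}f_j|r_j^s-r_j^0|^2 .
\end{align*}
Terms with $j\notin\E_0$ vanish, and restricting the left sides to $\E_0$ only decreases them. So the replacement at $v$ does not increase $\|\xi-\zeta\|$. It increases $\|\xi\|^2$ by at most $\sum_{e:\theta_e=v}f_e|g_e|^2$, and the case $s=0$ gives the same bound for $\|\zeta\|^2$. Nodes with equal $t_v$ are not adjacent in $\E_0$, so simultaneous replacements do not interfere.

Outside finitely many times, $\dot\zeta=0$ and $\dot\xi=-X\xi$. Here $X$ is diagonal, and each entry is either zero or
\[
\frac{\log(1+s\tau_e)}{\tau_e}=\frac1{\tau_e}\int_0^{\tau_e}\frac{s\,du}{1+su}.
\]
Since $|1+su|\ge1$ for $u\ge0$, these entries have non-negative real part and modulus at most $|s|$. So $\|\xi\|$ does not increase between replacements, and $\|\xi\|,\|\zeta\|\le\|g\|\le1$ at all times. This proves the first bound in \eqref{eq:cut}.

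\emph{Step 2: an angle estimate.} Let $y=1-\frac12\|\xi-\zeta\|^2\in[-1,1]$. It starts at $1$ and can only jump upward. Since $\re\langle X\xi,\xi\rangle\ge0$ and $y\le1$,
\[
\dot y=\re\langle X\xi,\xi-\zeta\rangle\ge\re\langle X\xi,y\xi-\zeta\rangle\ge-|s|\,\|\xi\|\,\|y\xi-\zeta\| .
\]
Put $n=\|\xi\|^2\le1$. Expanding the square gives $\|y\xi-\zeta\|^2=(1-y)(\|\zeta\|^2+2y-yn)$, and
\[
n(1+2y-yn)=1+y-(1-n)\big(1+y(1-n)\big)\le1+y .
\]
Therefore $\dot y\ge-|s|\sqrt{1-y^2}$. For $0<\epsilon<1$, the function $\arccos(\epsilon y)$ thus has derivative at most $|s|$ and no upward jumps. Integrating and letting $\epsilon\uparrow1$ gives $\arccos y(L_0)\le\sigma$. This is the second bound in \eqref{eq:cut}.

\emph{Step 3: averaging over cuts.} Let $\Gamma_v$ be the largest $a$-length of an $o$-$v$ path in $\E_0$. For $0\le t<\gamma_0$, the set $U_t=\{v:\Gamma_v\le t\}$ is closed. A link $e\in\E_0$ lies in $\partial U_t$ exactly when $\Gamma_{\theta_e}\le t<\Gamma_{\kappa_e}$, an interval of length at least $a_e$. Integrating \eqref{eq:cut} over $t$ gives
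\[
\|r^s\|_a^2\le\gamma_0,\qquad\|r^0\|_a^2\le\gamma_0,\qquad\|r^s-r^0\|_a^2\le2\gamma_0(1-\cos\sigma).
\]
Both bounds in \eqref{eq:K} now follow from $2|K|\le\|r^0\|_a^2+\|r^s\|_a^2=\|r^s-r^0\|_a^2+2\re K$.

Finally, each $e\in\E_0$ leaves the closed set formed by $\theta_e$ and its ancestors in $\E_0$. So \eqref{eq:cut} also gives $f_e|r_e^s|^2\le1$.
\end{proof}

We can now prove Theorem \ref{th:acyclic}(i). Suppose that $\eta L<\Theta(\gamma)$ and that $s$ is an eigenvalue with $\re s\ge0$. Normalize its eigenvector as in Lemma \ref{lem:general}, so that $\|g\|\le1$ by Lemma \ref{lem:markov}. Apply Lemma \ref{lem:sweep} with $\E_0=\E$. Then $r^s=r$ and $r^0=\psi$, so $K=-(1+s/\eta)$ by \eqref{eq:key}. With $u=|s|/\eta$ we have $|K|\ge\sqrt{1+u^2}$ and $-\re K\ge1$. Hence
\begin{equation}\label{eq:scalar}
\sqrt{1+u^2}\le\gamma,\qquad 1+\sqrt{1+u^2}\le\gamma\big(1-\cos\min\{u\eta L,\pi\}\big).
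\end{equation}
The second inequality forces $u>0$, and then the first forces $\gamma>1$.

Write $u=t\sqrt{\gamma^2-1}$ with $0<t\le1$, and $\vartheta=\arccos(-1/\gamma)\in(\pi/2,\pi)$. The assumption on $\eta L$ gives $u\eta L<t\vartheta$. By Cauchy--Schwarz, $\gamma\sqrt{1+u^2}\ge1+t(\gamma^2-1)$. Together with \eqref{eq:scalar} this yields
\[
1-\cos t\vartheta>\frac{1+\sqrt{1+u^2}}{\gamma}\ge1-\cos\vartheta-(1-t)\sin^2\vartheta .
\]
On the other hand, concavity of the sine on $[0,\pi]$ and $\sin(\vartheta/2)\ge1/\sqrt2$ give
\[
\cos t\vartheta-\cos\vartheta
=2\sin\tfrac{(1-t)\vartheta}2\,\sin\tfrac{(1+t)\vartheta}2
\ge2(1-t)\sin\tfrac\vartheta2\,\min\{\sin\tfrac\vartheta2,\sin\vartheta\}
\ge(1-t)\sin^2\vartheta .
\]
The last two displays contradict each other. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:acyclic}(ii)}
We first show that all positive link parameters occur under marginal cost tolls.

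\begin{Lemma}\label{lem:realize}
Fix $\mathcal G$, $\beta>0$ and positive numbers $\tau_e,a_e$. Let $z$ be the probability vector proportional to $\exp(-\beta A'\tau)$, and $f=Az$. For every integer $m>\max_ea_e/(\beta\tau_e)$, the delays
\[
T_e(y)=\tau_e-\frac{a_e}{\beta m}+\frac{a_e}{\beta m(m+1)}\Big(\frac y{f_e}\Big)^m
\]
come from flow-density functions as in Section \ref{sec:model}. Under dynamic marginal cost tolls the equilibrium preference is $z$, with relaxation times $\tau_e$ and sensitivities $a_e$. Freezing the tolls at their equilibrium values preserves the equilibrium and divides each sensitivity by $m+1$.
\end{Lemma}

\begin{proof}
The map $y\mapsto yT_e(y)$ is a smooth, strictly convex bijection of $\mathbb R_+$ with positive derivative. Let $\mu_e$ be its inverse. Under dynamic marginal cost tolls,
\[
c_e(y)=\tau_e+\frac{a_e}{\beta m}\big((y/f_e)^m-1\big).
\]
Thus $c_e(f_e)=\tau_e$, so $z=F(f)$, and \eqref{eq:price} identifies the relaxation times. Finally, $\beta f_ec_e'(f_e)=a_e$ and $\beta f_eT_e'(f_e)=a_e/(m+1)$.
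\end{proof}

We use the following case of the criterion of Hayes \cite{Hayes}. If $0\le b_0<b_1$ and $h>0$, then
\begin{equation}\label{eq:hayes}
s+b_0+b_1\exp(-sh)=0\ \text{ has a root with }\re s>0
\quad\text{whenever}\quad h\sqrt{b_1^2-b_0^2}>\arccos(-b_0/b_1).
\end{equation}

Take two internally disjoint $o$-$d$ paths of $n$ links each. Give the $j$th link of each path the relaxation time $L_1/n$ and the sensitivity $a_j$, where $a_j=\gamma_1/n^2$ for $j<n$ and $\sum_{j\le n}a_j=\gamma_1$. Realize these data by Lemma \ref{lem:realize}, with $m+1\ge\gamma_1$. By symmetry, the equilibrium and the social optimum both split the demand equally. The frozen tolls are therefore the constant marginal cost tolls. They give gain at most one, and hence stability at every rate by part (i).

With dynamic tolls, take $\phi=(1,-1)$ and $r_e=\pm(1+sL_1/n)^{-j}$ on the $j$th links of the two paths. This solves \eqref{eq:lin1}--\eqref{eq:lin2} provided that
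\begin{equation}\label{eq:tworoads}
s+\eta+\eta\sum_{j=1}^na_j(1+sL_1/n)^{-j}=0 .
\end{equation}
As $n\to\infty$, the left side converges to $s+\eta+\eta\gamma_1\exp(-sL_1)$, locally uniformly on $\re s>0$. The limit has a zero there by \eqref{eq:hayes}. By Hurwitz's theorem, so does \eqref{eq:tworoads} for large $n$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:cyclic}(ii)}
Replacing $L_1$ with $\min\{L_1,\sqrt2/\eta\}$ preserves the hypotheses, so assume $\eta L_1\le\sqrt2$. Let $k=\lfloor(\ell_1-1)/3\rfloor\ge8$. Since $\ell_1\le3k+3\le27k/8$,
\begin{equation}\label{eq:big}
\eta\gamma_1L_1k\ge5000\cdot8/27>27\cdot52 .
\end{equation}

\emph{Step 1: the network.} The nodes are $o$, $d$ and $v_{i,j}$, for $i\in\mathbb Z/k\mathbb Z$ and $0\le j\le k$. There are three kinds of links:
\begin{itemize}
\item ring links $e_i$ from $v_{i,0}$ to $v_{i+1,0}$;
\item access links in both directions between $v_{i,j-1}$ and $v_{i,j}$, for $1\le j\le k$;
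\item links from $o$ to $v_{i,k}$ and from $v_{i,k}$ to $d$.
\end{itemize}
A path enters at some $v_{i,k}$. It either exits at once, or descends access road $i$, follows $n\in\{1,\dots,k-1\}$ ring links, and climbs access road $i+n$. So paths are indexed by pairs $(i,n)$ with $0\le n<k$, and the depth is $3k+1\le\ell_1$.

Give the ring links $\tau_e=\tau:=L_1/k$ and $a_e=\gamma_1/k$. Give every other link $\tau_e=a_e=\epsilon$, and let $z$ be proportional to $\exp(-\beta A'\tau)$, the exponent being formed from all link times. For small $\epsilon>0$, Lemma \ref{lem:realize} realizes these data with $\gamma\le\gamma_1$ and $L\le L_1$.

The determinant of \eqref{eq:lin1}--\eqref{eq:lin2} is a polynomial in $s$ of bounded degree, whose coefficients are continuous in $\epsilon\ge0$. By Lemma \ref{lem:general} it does not vanish at $s=0$, even when $\epsilon=0$. By Hurwitz's theorem, it is enough to find a nonzero solution with $\re s>0$ for $\epsilon=0$.

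\emph{Step 2: a rotating mode.} For $\epsilon=0$ we have $z_{(i,n)}=P_n/k$, where $P$ is the probability vector proportional to $\exp(-\beta\tau n)$ on $\{0,\dots,k-1\}$. Let $N=\sum_nnP_n$. Each ring link carries the flow $f_R=N/k$, each access link carries $f_A=(1-P_0)/k$, and each link from $o$ carries $1/k$.

Let $\omega=\exp(2\pi\mathrm i/k)$ and $\phi_p=\sum_{i:\,e_i\in p}\omega^i$. Then $\phi\ne0$ and $\sum_pz_p\phi_p=0$. Rotating a path by one step multiplies $\phi_p$ by $\omega$, so $\psi_{e_i}=\hat\psi\,\omega^i$ for some $\hat\psi$. Computing $\sum_if_R\psi_{e_i}\bar\omega^i$ in two ways gives
\begin{equation}\label{eq:psihat}
N\hat\psi=\sum_pz_p|\phi_p|^2=\sum_nP_n\frac{|1-\omega^n|^2}{|1-\omega|^2}.
\end{equation}

Put $\nu=1/(k(1+f_A))$ and $q=f_R/(f_R+\nu f_A)$. For a number $\hat\rho$ to be chosen, set
\[
\rho_{e_i}=\hat\rho\,\omega^i,\qquad\rho_{v_{i,j}}=q(1-j\nu)\hat\rho\,\omega^{i-1},\qquad\rho_o=0,
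\]
and give each link off the ring the value at its tail. These node values agree with \eqref{eq:avg}. For $0<j<k$ this holds because they are affine in $j$. For $j=k$ and $j=0$ it follows from the identities
\[
(f_A+1/k)(1-k\nu)=f_A(1-(k-1)\nu),\qquad (f_R+f_A)q=f_R+f_Aq(1-\nu).
\]
Equation \eqref{eq:rho} holds off the ring by construction. On the ring it becomes
\[
(s+\alpha)\hat\rho=-s\hat\psi,\qquad\alpha=\alpha_1+\mathrm i\alpha_2:=(1-q\bar\omega)/\tau .
\]
Since $\alpha_1>0$, this determines $\hat\rho$ when $\re s>0$, and gives $r_{e_i}=\alpha\hat\psi\,\omega^i/(s+\alpha)$. With $b=\gamma_1\hat\psi/k$, equation \eqref{eq:lin1} then holds for every path if
\begin{equation}\label{eq:quad}
(s+\eta)(s+\alpha)+\eta b\alpha=0 .
\end{equation}
The roots $s_1,s_2$ of \eqref{eq:quad} have sum $-(\eta+\alpha)$ and product $\eta(1+b)\alpha$. Expanding in real and imaginary parts gives
\[
(\re s_1)(\re s_2)\,|s_1+\bar s_2|^2
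=\eta(1+b)\big[\alpha_1(\eta+\alpha_1)^2+(\alpha_1-\eta b)\alpha_2^2\big].
\]
The right side is negative, and so one root has positive real part, as soon as
\begin{equation}\label{eq:goal}
\eta+\alpha_1\le\alpha_2\qquad\text{and}\qquad\eta b>2\alpha_1 .
\end{equation}

\emph{Step 3: estimates.} Since $\beta L_1\le1$, we have $P_n\ge1/(\mathrm ek)$. The $P_n$ also decrease in $n$, so $(k-1)/(2\mathrm e)\le N\le k/2$. Inserting $\sum_n|1-\omega^n|^2=2k$ and $|1-\omega|\le2\pi/k$ in \eqref{eq:psihat} gives $\hat\psi\ge k/(\mathrm e\pi^2)$. Hence $b\ge\gamma_1/27$.

Next, $\nu\le1/k$, $f_A\le1/k$ and $k\ge8$ give
\[
1-q\le\frac{\nu f_A}{f_R}\le\frac1{kN}\le\frac{2\mathrm e}{k(k-1)}\le\frac{6.22}{k^2}.
\]
In particular $q\ge0.9$. It follows that
\[
L_1\alpha_1\le k(1-q)+k\big(1-\cos\tfrac{2\pi}k\big)\le\frac{6.22+2\pi^2}{k}\le\frac{26}k,
\qquad
L_1\alpha_2=qk\sin\tfrac{2\pi}k\ge0.9\cdot8\sin\tfrac\pi4>5 .
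\]
The first condition in \eqref{eq:goal} holds because $\sqrt2+26/8<5$. The second follows from \eqref{eq:big}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:social}}
(i) Under dynamic marginal cost tolls, the first term of \eqref{eq:pot} is $\mathcal L(Az)$. Hence $\mathcal L(f)\le\mathcal L(f^*)+\beta^{-1}\log|\PP|$, and $f\to f^*$ as $\beta\to\infty$.

Let $\E_0$ be the union of the paths in $\PP^*$. On each link of $\E_0$, the cost $c_e(f_e^*)$ equals the increment of the least cost from $o$. So every $o$-$d$ path contained in $\E_0$ belongs to $\PP^*$. By \eqref{eq:price} and continuity,
\begin{equation}\label{eq:limits}
L_0\to\Lambda,\qquad\gamma_0/\beta\to S\qquad(\beta\to\infty).
\end{equation}
A link outside $\E_0$ lies only on paths whose limiting cost exceeds $\Lambda$. There is therefore $\delta>0$ such that $f_e\le\exp(-2\delta\beta)$ for all $e\notin\E_0$ and all large $\beta$.

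Suppose that $s$ is an eigenvalue with $\re s\ge0$, and normalize its eigenvector as in Lemma \ref{lem:general}. Lemmas \ref{lem:markov} and \ref{lem:sweep}, applied to the whole network, give $|f_er_e|\le\sqrt{f_e}$ and $|f_e\psi_e|\le\sqrt{f_e}$. Now let $r^s$, $r^0$ and $K$ be given by Lemma \ref{lem:sweep} for $\E_0$. The errors $\Delta_e=f_e|r_e-r_e^s|$ satisfy
\[
\Delta_e\le\exp(-\delta\beta)\quad(e\notin\E_0),\qquad
\Delta_e\le\sum_{j:\kappa_j=\theta_e}\Delta_j\quad(e\in\E_0).
\]
By induction in topological order they are all $O(\exp(-\delta\beta))$, with a constant that depends only on $\mathcal G$. The same holds for $f_e|\psi_e-r_e^0|$. We have $\langle\psi,r\rangle_a=\beta\sum_ec_e'(f_e)(f_e\bar\psi_e)(f_er_e)$, and the $c_e'(f_e)$ stay bounded. So \eqref{eq:key} gives
\[
|K+1+s/\eta|=O(\beta\exp(-\delta\beta))\le1/4
\]
for large $\beta$, uniformly in $s$ and $\eta$.

With $u=|s|/\eta$, this and \eqref{eq:K} give $u\le\gamma_0+1/4$ and $u<|K|-\re K$. By \eqref{eq:limits}, for large $\beta$ and all $\eta\le\chi/\beta$ we have $\eta L_0(\gamma_0+1/4)\le\pi/2$. In particular $|s|L_0\le\pi/2$. Since $1-\cos y\le2y/\pi$ on $[0,\pi/2]$, the second bound in \eqref{eq:K} gives
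\[
u<\gamma_0\big(1-\cos(u\eta L_0)\big)\le\tfrac2\pi\,\eta\gamma_0L_0\,u\le u ,
\]
a contradiction.

(ii) Build the two-path network used for \eqref{eq:tworoads}, with $\beta=1$, $\gamma_1=S$ and $L_1=\Lambda$. Keep its delay functions fixed and let $\beta$ vary. By symmetry the equilibrium flow remains $f^*$, and the sensitivities become $\beta a_j$. For $\eta=\chi/\beta$, equation \eqref{eq:tworoads} becomes
\[
s+\chi/\beta+\chi\sum_{j=1}^na_j(1+s\Lambda/n)^{-j}=0 .
\]
By \eqref{eq:hayes}, the function $s+\chi S\exp(-s\Lambda)$ has a zero with $\re s>0$. Hurwitz's theorem gives an $n$ for which the displayed equation, without the term $\chi/\beta$, has such a root. For this $n$ the root persists for all large $\beta$. \hfill$\blacksquare$

\section{DYNAMIC AND CONSTANT TOLLS}\label{sec:perf}

The simulations in \cite{MC} show faster convergence with dynamic marginal cost tolls than with constant ones. Theorem \ref{th:acyclic} quantifies what dynamic tolls give up in guaranteed stability. Consider an acyclic network with delays $T_e(y)=t_e+b_ey^m$, where $t_e,b_e>0$ and $m\ge1$. Under dynamic tolls $c_e'=(m+1)T_e'$. Freezing the tolls at their equilibrium values leaves the equilibrium and $L$ unchanged, and divides $\gamma$ by $m+1$. Since $\gamma\Theta(\gamma)$ is decreasing, the guaranteed update rate $\Theta(\gamma)/L$ grows by a factor of at least $m+1$. For the usual quartic delays this factor is five.

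The criterion can be evaluated by hand on the five-link example of \cite{MC}, where $\mu_e(x)=2(1-\exp(-x))$ and dynamic tolls give $c_e(y)=1/(2-y)$. Let $y$ be the equilibrium preference for the three-link path. By symmetry each of the other two paths has preference $(1-y)/2$, and it is cheaper by at least $1/2$. Hence $y\le1/(1+2\exp(\beta/2))$, and
\[
\gamma=\beta\Big(\frac{4(1+y)}{(3-y)^2}+\frac y{(2-y)^2}\Big),\qquad
L=\frac4{3-y}+\frac1{2-y}.
\]
For $\beta=1$ this gives $\gamma<0.72$, so the equilibrium is stable at every update rate. For $\beta=12$ it gives $\gamma<5.35$ and $L<1.84$, so the equilibrium is stable for $\eta\le0.18$. This covers the value $\eta=0.1$ used there.

\subsection{Robustness to delayed information}
Suppose that drivers respond to $F(f(t-h))$ for some $h>0$. The right side of \eqref{eq:lin1} and the left side of \eqref{eq:key} are then multiplied by $\exp(-sh)$. In the proof of Lemma \ref{lem:sweep}, continue the evolution of $\xi$ for a further time $h$ with $X=sI$. This proves \eqref{eq:K} for $\exp(-sh)K$, with $L_0+h$ in place of $L_0$. The rest of the proof of Theorem \ref{th:acyclic}(i) is unchanged. So on every acyclic network all characteristic roots have negative real part if
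\[
\eta(L+h)<\Theta(\gamma).
\]
In particular, when $\gamma\le1$, no information delay destroys local stability.

\section{CONCLUSIONS}\label{sec:concl}

We determined the worst-case separation of time scales needed for local stability of single origin-destination multi-scale networks with logit route choice and decentralized tolls. On acyclic networks it is given exactly by the curve $\eta L=\Theta(\gamma)$. With cycles the effective gain is larger by a factor of order $\ell$, and we have not tried to optimize the constant $5000$ in that statement. Two questions remain open: whether comparable thresholds govern global convergence, and whether turning rules that depend on the incoming link can restore a size-independent threshold on networks with cycles.

\begin{thebibliography}{99}
\bibitem{Beckmann} M.~Beckmann, C.~B.~McGuire, and C.~B.~Winsten, \emph{Studies in the Economics of Transportation}, Yale University Press, 1956.
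\bibitem{Sandholm} W.~H.~Sandholm, ``Evolutionary implementation and congestion pricing,'' \emph{Rev. Econ. Stud.}, vol.~69, no.~3, pp.~667--689, 2002.
\bibitem{CSADF} G.~Como, K.~Savla, D.~Acemoglu, M.~A.~Dahleh, and E.~Frazzoli, ``Stability analysis of transportation networks with multiscale driver decisions,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~1, pp.~230--252, 2013.
\bibitem{MC} R.~Maggistro and G.~Como, ``Stability and optimality of multi-scale transportation networks with distributed dynamic tolls,'' arXiv:1803.07959, 2018.
\bibitem{CM} G.~Como and R.~Maggistro, ``Distributed dynamic pricing of multiscale transportation networks,'' \emph{IEEE Trans. Automat. Control}, vol.~67, no.~4, pp.~1625--1638, 2022.
\bibitem{Garjani} S.~Garjani, A.~Cherukuri, B.~Jayawardhana, and N.~Monshizadeh, ``Stability of information-based routing in dynamic transportation networks,'' arXiv:2601.13066, 2026.
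\bibitem{BP} G.~Bianchin and F.~Pasqualetti, ``Navigation systems may deteriorate stability in traffic networks,'' \emph{IEEE Open J. Control Syst.}, vol.~3, pp.~239--252, 2024.
\bibitem{Toso} T.~Toso, A.~Y.~Kibangou, and P.~Frasca, ``Impact on traffic of delayed information in navigation systems,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp.~1500--1505, 2023.
\bibitem{Hayes} N.~D.~Hayes, ``Roots of the transcendental equation associated with a certain difference-differential equation,'' \emph{J. London Math. Soc.}, vol.~25, pp.~226--232, 1950.
\bibitem{BC} S.~Bernard and F.~Crauste, ``Optimal linear stability condition for scalar differential equations with distributed delay,'' arXiv:1405.7333, 2014.
\bibitem{Vinnicombe} G.~Vinnicombe, ``On the stability of end-to-end congestion control for the Internet,'' Tech. Rep. CUED/F-INFENG/TR.398, University of Cambridge, 2000.
\bibitem{KV} F.~Kelly and T.~Voice, ``Stability of end-to-end algorithms for joint routing and rate control,'' \emph{ACM SIGCOMM Comput. Commun. Rev.}, vol.~35, no.~2, pp.~5--12, 2005.
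\bibitem{Akamatsu} T.~Akamatsu, ``Cyclic flows, Markov process and stochastic traffic assignment,'' \emph{Transp. Res. B}, vol.~30, no.~5, pp.~369--386, 1996.
\bibitem{DS} P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~1, no.~1, pp.~36--61, 1991.
\end{thebibliography}
\end{document}
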